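# When Do Iteratively Reweighted Methods with Bounded Penalties Escape to Infinity?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for iteratively reweighted methods describe cluster points. With a bounded sparsity penalty, cluster points need not exist. We determine when the iterates can be unbounded. To a convex semialgebraic loss and constraint set we attach an exponent $\kappa\in\mathbb Q_{>0}\cup\{\infty\}$. For the reweighted $\ell_1$- and $\ell_2$-algorithms with bounded weights, escape occurs for some group structure, starting point and relaxation schedule if and only if $\kappa<\infty$ and the penalty satisfies $\phi(\infty)-\phi(t)=O(t^{-\kappa})$. Consequently, some bounded penalties keep the iterates bounded on every semialgebraic problem. Convex polynomial data have $\kappa=\infty$. With $d$ second-order cones, or one matrix inequality of order $d+1$, the worst exponent is exactly $1/(2^d-1)$. We also give a sharp bound on the speed of escape, and show that deciding escape for a prescribed group structure is NP-hard.

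## 1 Introduction

Iteratively reweighted algorithms minimize a concave sparsity penalty through a sequence of weighted convex problems. The penalties that most resemble the $\ell_0$ count are bounded. Examples are the exponential penalty of Bradley, Mangasarian and Street [3] and the arctangent penalty of Candès, Wakin and Boyd [4]. Wang, Zhang, Shi and Hu [16] treat these and other penalties, over an arbitrary closed convex set, by their Adaptively Iterative Reweighted (AIR) algorithm.

The analysis of such methods concerns cluster points, so it needs a reason for the iterates to stay bounded. The usual reason is an assumption that the objective is coercive or has a bounded level set [9, 10, 15]. In [16, §4.3] the level set is studied through horizon cones. The resulting conditions ask for a compact feasible set, a coercive loss, a coercive penalty, or a starting point near the origin. They leave open what the algorithm does on an unbounded level set.

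Two classical lines of work suggest that level sets are too coarse a tool. Stewart [12] and Todd [14] showed that weighted least squares solutions are bounded uniformly in the weights. Existence theory for noncoercive problems relies on the absence of asymptotes [1, 7] or on polynomial structure [2]. Neither line answers the question for AIR. We will see that its iterates can stay bounded in the presence of asymptotes, and can escape in their absence.

In this paper, we ask which pairs of a penalty and a convex problem allow the iterates to escape. The answer compares the rate at which the penalty saturates with the rate at which the constraint $\|x\|\le R$ becomes harmless as $R\to\infty$. To our knowledge, no necessary and sufficient condition was known. The contributions are as follows.

- We prove an inequality between these two rates that holds whenever the iterates are unbounded (Theorem 1). For semialgebraic data it has an exact converse, including at the critical rate (Theorem 2).
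- We estimate the exponent for standard problem classes. No penalty escapes on convex polynomial data. The fraction and arctangent penalties never escape in logistic regression, even on separable data. For conic data we obtain the sharp threshold $1/(2^d-1)$ (Theorem 3 and Corollary 1).
- Theorem 2 concerns the worst group structure for a given loss and set. For one prescribed structure, we show that the question is NP-hard, already with a single second-order cone (Theorem 4).

### 1.1 Organization

Section 2 states the problem and the algorithm. Section 3 proves the characterization, and §4 applies it to standard problem classes. Section 5 gives examples of escape, which establish sharpness and hardness. Section 6 concludes.

### 1.2 Notation and preliminaries

Norms are Euclidean. The letters $c,C$ denote positive constants that may change between occurrences, and $u\asymp v$ means $cv\le u\le Cv$. We use two standard facts of semialgebraic geometry [5].

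- **(S1)** Sets defined from semialgebraic sets by first-order formulas are semialgebraic. A semialgebraic set-valued map with nonempty values has a semialgebraic selection.
- **(S2)** A semialgebraic function of $R$ either vanishes for large $R$ or is asymptotic to a nonzero multiple of a rational power of $R$. In particular, a bounded semialgebraic curve converges at a polynomial rate as $R\to\infty$.

## 2 Problem Statement and the Algorithm

### 2.1 Problem statement

A *structure* is a finite family of affine maps $x\mapsto D_ix-b_i$, $i=1,\dots,m$, with $\bigcap_i\ker D_i=\{0\}$. We consider

$$
\min_{x\in X}\ f(x)+\sum_{i=1}^m\phi(t_i(x)),\qquad t_i(x):=\|D_ix-b_i\|. \tag{1}
$$

In the variables $(D_ix-b_i)_i$, this is the group sparse problem of [16]. The *coordinate structure* is $t_i(x)=|x_i|$. The following assumption is in force throughout.

**Assumption 1.**

1. $X\subset\mathbb R^n$ is nonempty, closed and convex.
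2. $f:\mathbb R^n\to\mathbb R$ is convex and $\underline f:=\inf_Xf>-\infty$.
3. $\phi:[0,\infty)\to[0,\infty)$ is continuous, concave, strictly increasing and $C^2$ on $(0,\infty)$, with $\phi(0)=0$.

The *tail* of the penalty is $\tau(t):=\phi(\infty)-\phi(t)\in(0,\infty]$. We never require $\phi$ to be semialgebraic.

### 2.2 The $\ell_1$- and $\ell_2$-algorithms

Fix $a\in\{1,2\}$ and put $r(s)=\phi(s^{1/a})$. Then $r'$ is positive and nonincreasing, and $r'(t^a)=\phi'(t)/(at^{a-1})$. Given $x^0\in X$ and positive, componentwise nonincreasing relaxation vectors $\epsilon^k$, the AIR $\ell_a$-algorithm of [16] computes

$$
w_i^k=r'\big(t_i(x^k)^a+\epsilon_i^k\big),\qquad
x^{k+1}\in\arg\min_{x\in X}\ G_k(x):=f(x)+\sum_iw_i^k\,t_i(x)^a. \tag{2}
$$

Each $G_k$ is coercive on $X$, so the iteration is well defined. We write $\bar\epsilon=\max_i\epsilon_i^0$.

A *run* is a sequence generated by (2) with $\sup_{i,k}w_i^k<\infty$. This condition is automatic when $r'(0+)<\infty$, as in the $\ell_1$-algorithm for the exponential, fraction and arctangent penalties. It is also automatic when the relaxation parameters have a positive lower bound. These are the two cases of [16, §4.2.1], where cluster points are shown to be stationary for the problem with the limiting relaxation.

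Concavity gives $\frac t2\phi'(t)\le\tau(t/2)$. Together with integration, this shows that for every $\kappa>0$,

$$
\tau(t)=O(t^{-\kappa})\iff r'(t^a)\le C_0\,t^{-a-\kappa}\ \text{ for some } C_0 \text{ and all } t\ge1. \tag{3}
$$

## 3 Boundedness Analysis

### 3.1 The truncation exponent

For $P\in\mathbb R^{n\times n}$, $M>0$ and $\operatorname{dist}(0,X)\le R\le\infty$, define

$$
V_R(y):=\inf\{f(x)+\|Px-y\|:\ x\in X,\ \|x\|\le R\},
$$

$$
\Delta_{P,M}(R):=\max_{\|y\|\le M}\big(V_R(y)-V_\infty(y)\big).
$$

Thus $\Delta_{P,M}(R)$ is the largest loss caused by truncating $X$ at radius $R$. It does not involve the penalty.

**Lemma 1.**

1. Each $V_R$ is convex and 1-Lipschitz, and $\Delta_{P,M}(R)$ decreases to $0$ as $R\to\infty$.
2. Let $f$ and $X$ be semialgebraic. Then each $\Delta_{P,M}$ either vanishes for large $R$ or satisfies $\Delta_{P,M}(R)\sim cR^{-\beta}$ with $\beta\in\mathbb Q_{>0}$. Only finitely many $\beta$ occur as $(P,M)$ varies.

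*Proof.* The function $V_R$ is a partial minimum of a jointly convex function that is 1-Lipschitz in $y$. It decreases pointwise to $V_\infty$, so Dini's theorem gives part 1.

By (S1), $\Delta_{P,M}(R)$ is semialgebraic in $(P,M,R)$, and (S2) gives the alternative in part 2. Fix a finite list of polynomials describing the graph of this function. For fixed $(P,M)$, the graph in the $(R,\Delta)$-plane has empty interior. It therefore lies in the zero set of a nonzero polynomial of degree at most $N$, with $N$ independent of $(P,M)$. Two distinct monomials $R^i\Delta^j$ and $R^{i'}\Delta^{j'}$ of this polynomial must have the same order of growth. Hence $\beta=(i-i')/(j-j')$ with $0\le i,i',j,j'\le N$. ∎

**Definition 1.** For semialgebraic $f$ and $X$, the *truncation exponent* $\kappa(f,X)$ is the least $\beta$ in Lemma 1. It is $\infty$ if every $\Delta_{P,M}$ eventually vanishes.

### 3.2 A necessary condition for escape

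Different groups may grow at different speeds, and their norms may oscillate. We follow the smallest member of a maximal family of groups that become large together.

**Lemma 2.** For every unbounded run there are a nonempty index set $I$, a matrix $P$ and constants $M,c,T_1>0$ such that $\mu_k:=\min_{i\in I}t_i(x^k)$ is unbounded and

$$
r'(\mu_k^a+\bar\epsilon)\,\mu_{k+1}^a\le2\Delta_{P,M}(c\mu_{k+1})\qquad\text{whenever }\mu_{k+1}\ge T_1. \tag{4}
$$

*Proof.* Some sequence $t_i(x^k)$ is unbounded. Choose $I$ maximal under inclusion such that $\mu_k$ is unbounded. By maximality there is $T_0$ such that

$$
\mu_k>T_0\quad\Longrightarrow\quad t_j(x^k)\le T_0\ \text{ for all } j\notin I.
$$

Let $W=\sup_{i,k}w_i^k$. Then

$$
f(x^{k+1})\le G_k(x^0)\le\bar f:=f(x^0)+W\sum_it_i(x^0)^a.
$$

Put

$$
Q=\Big(\sum_{j\notin I}D_j^TD_j\Big)^{1/2},\qquad
L=\max\{\bar f-\underline f+1,\ mWa(T_0+1)^{a-1}\},\qquad P=LQ.
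$$

Choose $M$ to bound $\|Px\|$ on $\{x:t_j(x)\le T_0\ \forall j\notin I\}$, and choose $c>0$ with $c\max_i\|D_i\|\le1/4$. Write $\Delta=\Delta_{P,M}$.

Suppose that $\mu_{k+1}$ is large, and set $x=x^{k+1}$ and $R=c\mu_{k+1}$. We have $\|Px\|\le M$ and $V_\infty(Px)\le f(x)$. So there is $x'\in X$ with $\|x'\|\le R$ and

$$
f(x')+L\|Q(x'-x)\|\le f(x)+\Delta(R). \tag{5}
$$

Since $\Delta(R)\le1$ for large $R$, the choice of $L$ gives $\|Q(x'-x)\|\le1$. Also $\|D_jh\|\le\|Qh\|$ for $j\notin I$. It follows that

$$
\sum_{j\notin I}w_j^k\big(t_j(x')^a-t_j(x)^a\big)\le L\|Q(x'-x)\|.
$$

Combining this with (5) and $G_k(x)\le G_k(x')$, we obtain

$$
\sum_{i\in I}w_i^k\big(t_i(x)^a-t_i(x')^a\big)\le\Delta(R).
$$

For $i\in I$ we have $t_i(x)\ge\mu_{k+1}$. We also have $t_i(x')\le\mu_{k+1}/2$ once $\mu_{k+1}\ge4\max_i\|b_i\|$. Every summand is therefore at least $\frac12w_i^k\mu_{k+1}^a$. Keeping one index with $t_i(x^k)=\mu_k$ gives (4). ∎

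**Theorem 1.** If some run is unbounded, then there are $P$, $M$ and $c>0$ such that

$$
t\phi'(t)\le16\,\Delta_{P,M}(ct)\qquad\text{for all sufficiently large } t.
$$

*Proof.* Use Lemma 2 and let $T>\max\{T_1,\mu_0,\bar\epsilon^{1/a}\}$. There is $k$ with $\mu_k\le T<\mu_{k+1}$. By monotonicity, (4) gives $T^ar'((2T)^a)\le2\Delta_{P,M}(cT)$. With $t=2T$, this reads $t\phi'(t)\le a2^{a+1}\Delta_{P,M}(ct/2)$. ∎

### 3.3 The converse for semialgebraic data

The point $y$ at which truncation costs most may move with $R$. We first turn it into a moving linear perturbation of $f$ that rewards leaving the ball of radius $R$. We then make the weights reproduce this perturbation.

**Lemma 3.** Let $f$ and $X$ be semialgebraic with $\kappa=\kappa(f,X)<\infty$. There are a matrix $P$, constants $\gamma,\Lambda,C_1>0$, and semialgebraic curves $z(R)\in X$ and $v(R)\in\mathbb R^n$, defined for large $R$, with the following properties. We have $\|z(R)\|\le\Lambda R$, and both $v(R)$ and $y(R):=Pz(R)$ are bounded. Moreover, $F_R(x):=f(x)-\langle v(R),Px\rangle$ satisfies, for $x\in X$,

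$$
F_R(x)\ge F_R(z(R))+2\gamma R^{-\kappa}\qquad\text{if }\|x\|\le R, \tag{6}
$$

$$
F_R(x)\ge F_R(z(R))-C_1R^{-\kappa}\qquad\text{if }\|Px-y(R)\|\le1. \tag{7}
$$

*Proof.* Choose $P,M,\gamma$ with $\Delta_{P,M}(R)\sim4\gamma R^{-\kappa}$, and let $\Lambda=4^{1/\kappa}$. By (S1), we may select the following semialgebraically in $R$:

- a point $\hat y$ attaining $\Delta_{P,M}(R)$;
- a subgradient $v\in\partial V_R(\hat y)$;
- a point $z$ attaining $V_{\Lambda R}(\hat y)$.

Then $\|v\|\le1$, and for large $R$,

$$
f(z)+\|Pz-\hat y\|\le V_R(\hat y)-\Delta_{P,M}(R)+\Delta_{P,M}(\Lambda R)\le V_R(\hat y)-2\gamma R^{-\kappa}.
$$

Since $f(z)\ge\underline f$, the curve $Pz$ is bounded. For every $x$, the subgradient inequality gives

$$
F_R(z)+2\gamma R^{-\kappa}\le V_R(\hat y)-\langle v,\hat y\rangle\le V_R(Px)-\langle v,Px\rangle.
$$

If $x\in X$ and $\|x\|\le R$, then $V_R(Px)\le f(x)$, which proves (6).

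If $x\in X$ and $\|Px-y(R)\|\le1$, then $\|Px\|\le M'$ for a fixed $M'$. Hence $V_R(Px)\le f(x)+\Delta_{P,M'}(R)$. The minimality of $\kappa$ now gives (7). ∎

We can now prove the main result.

**Theorem 2.** Let $f$ and $X$ be semialgebraic, let $\kappa=\kappa(f,X)$, and let $a\in\{1,2\}$. The following are equivalent.

1. For some structure, the $\ell_a$-algorithm has an unbounded run.
2. $\kappa<\infty$ and $\tau(t)=O(t^{-\kappa})$.
3. For some structure, the $\ell_a$-algorithm has a run with $\|x^k\|\ge2^k$ for all $k$, whose relaxation parameters tend to zero geometrically.

*Proof.* Clearly 3 implies 1. If 1 holds, Theorem 1 and $\phi'>0$ give $\kappa<\infty$ and $\phi'(t)=O(t^{-1-\kappa})$. Integration yields 2.

Assume 2 and apply Lemma 3. Put $R_k=2^k$, and write $z_k,y_k,v_k,F_k$ for the objects at $R_k$. By (S2), there are $\bar y,\bar v$ and $\zeta\in[2^{-\kappa/2},1)$ with

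$$
\|y_k-\bar y\|+\|v_k-\bar v\|=O(\zeta^k).
$$

Fix $\eta\in(\zeta,1)$.

*Step 1: the structure.* The function $r$ is bounded, concave and strictly increasing, so $r''(s_0)<0$ for some $s_0>0$. Put $\theta=s_0^{1/a}$ and $w_*=r'(s_0)$. Let $g_1,\dots,g_{2n+1}$ consist of the coordinate unit vectors, their negatives, and $-\bar v/w_*$. Then $w_*\sum_jg_j=-\bar v$, and there are $\lambda_j>0$ with $\sum_j\lambda_jg_j=0$. Define

$$
\psi_j(y)=\Big\|\Big(\theta+\frac{\langle g_j,y-\bar y\rangle}{a\theta^{a-1}},\ y-\bar y\Big)\Big\|^a.
$$

Each $\psi_j$ is convex, and it is smooth near $\bar y$, with

$$
\psi_j(\bar y)=s_0,\qquad\nabla\psi_j(\bar y)=g_j,\qquad\nabla^2\psi_j(\bar y)\succ0.
$$

The structure consists of the groups $t_j(x)=\psi_j(Px)^{1/a}$ and one further group $t_0(x)=\sigma\|x\|$. With $C_0$ from (3), we take $\sigma\ge1$ so large that

$$
C_0\,2^{a+\kappa}\Lambda^a\sigma^{-\kappa}\le\gamma. \tag{8}
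$$

*Step 2: the target weights.* We have

$$
\sum_j(w_*-\lambda_j\eta^k)\nabla\psi_j(y_k)=-v_k+O(\zeta^k).
$$

The matrices with columns $\nabla\psi_j(y_k)$ converge to a matrix of full row rank. For large $k$ we can therefore correct the coefficients to positive numbers $\omega_j^k$ with

$$
\omega_j^k=w_*-\lambda_j\eta^k+O(\zeta^k),\qquad\sum_j\omega_j^k\nabla\psi_j(y_k)=-v_k.
$$

Let $s_j^k$ be the solution near $s_0$ of $r'(s_j^k)=\omega_j^k$. Then

$$
s_j^k=s_0+\big(\lambda_j/|r''(s_0)|+o(1)\big)\eta^k.
$$

The convex function

$$
B_k(y):=\sum_j\omega_j^k\big(\psi_j(y)-\psi_j(y_k)\big)+\langle v_k,y-y_k\rangle
$$

has value and gradient zero at $y_k$, so it is nonnegative. There are also $\nu>0$ and $\rho\in(0,1]$ such that, for all large $k$,

$$
B_k(y)\ge\nu\|y-y_k\|^2\qquad\text{whenever }\|y-y_k\|\le\rho.
$$

*Step 3: the run.* Start at a large index $k_0$ with $x^{k_0}=z_{k_0-1}$. We maintain

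$$
\|x^k\|>R_{k-1},\qquad\nu\|Px^k-y_{k-1}\|^2\le(C_1+\gamma)R_{k-1}^{-\kappa}. \tag{9}
$$

This holds at $k_0$ by (6). Given (9), set

$$
\epsilon_0^k=\eta^k,\qquad\epsilon_j^k=s_j^k-\psi_j(Px^k)\quad(j\ge1).
$$

By (9), $\psi_j(Px^k)=s_0+O(\zeta^k)$, with a constant independent of $k_0$. Thus $\epsilon_j^k=(\lambda_j/|r''(s_0)|+o(1))\eta^k$, uniformly in $k_0$. For large $k_0$ these parameters are positive and decreasing.

By construction, $w_j^k=\omega_j^k$ for $j\ge1$. By (3), (8) and (9), $w_0^kt_0(z_k)^a\le\gamma R_k^{-\kappa}$. Consequently,

$$
G_k(x)-G_k(z_k)\ge F_k(x)-F_k(z_k)+B_k(Px)-\gamma R_k^{-\kappa}.
$$

The convex set $S=\{x\in X:G_k(x)\le G_k(z_k)\}$ contains $z_k$ and every choice of $x^{k+1}$. By (6), it contains no point of norm at most $R_k$. By (7), every $x\in S$ with $\|Px-y_k\|\le\rho$ satisfies

$$
\nu\|Px-y_k\|^2\le(C_1+\gamma)R_k^{-\kappa}<\nu\rho^2,
$$

where the last inequality holds for large $k_0$. Since $S$ is convex and $Pz_k=y_k$, this bound holds on all of $S$. Hence (9) holds at $k+1$. The weights are bounded, and renumbering the iterates gives 3. ∎

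The criterion is the same for both algorithms. Table 1 evaluates it for five penalties from [16] and for one further bounded penalty.

**Table 1.** When escape is possible on semialgebraic data.

| Penalty | $\phi(t)$ | Order of $\tau(t)$ | Escape is possible |
|---|---|---|---|
| EXP | $1-e^{-pt}$ | $e^{-pt}$ | iff $\kappa<\infty$ |
| FRA | $t/(t+p)$ | $1/t$ | iff $\kappa\le1$ |
| TAN | $\arctan(pt)$ | $1/t$ | iff $\kappa\le1$ |
| LPN, LOG | $t^p$, $\log(1+pt)$ | $\infty$ | never |
| FRA composed with LOG | $\frac{\log(1+t)}{1+\log(1+t)}$ | $1/\log t$ | never |

## 4 Standard Problem Classes

Fix $P$ and $M$. Consider the points $x\in X$ whose value is within $1$ of $V_\infty(y)$ for some $\|y\|\le M$. For these points, $(Px,f(x))$ lies in a bounded set. To prove $\Delta_{P,M}(R)\le2\delta$, it therefore suffices to replace every such $x$ by a point $x'\in X$ with

$$
\|x'\|\le R,\qquad\|Px'-Px\|\le\delta,\qquad f(x')\le f(x)+\delta. \tag{10}
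$$

We say that a set $\mathcal C$ of points $\xi=(x,v,u)$ *represents* $(f,X)$ if its projection onto $(x,v)$ is $\{(x,v):x\in X,\ f(x)\le v\}$.

### 4.1 Convex polynomial data

This class includes the least squares, Huber and hinge losses, with polyhedral or ellipsoidal constraints. The induction below is the one used in Frank–Wolfe type theorems; see [2].

**Proposition 1.** Suppose that $(f,X)$ is represented by $\mathcal C=\{\xi:q_j(\xi)\le0,\ j=1,\dots,N\}$ with convex polynomials $q_j$. Then $\kappa(f,X)=\infty$. Moreover, for each structure, the solutions of the subproblem in (2) are bounded uniformly over all positive weights.

*Proof.* We claim that if $\pi$ is linear, $\xi^k\in\mathcal C$ and $\pi\xi^k$ is bounded, then some bounded sequence in $\mathcal C$ has the same images. We use induction on $N$, the case $N=0$ being clear.

Replace each $\xi^k$ by the point of least norm in $\mathcal C$ with the same image. Suppose that, along a subsequence, $\|\xi^k\|\to\infty$ and $\xi^k/\|\xi^k\|\to h$. Then $\pi h=0$, and $h$ is a recession direction of every $q_j$. A nonincreasing convex polynomial on $\mathbb R$ is affine. The asymptotic slope of a finite convex function does not depend on the base point. Thus

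$$
q_j(\xi+sh)=q_j(\xi)-s\beta_j,\qquad\beta_j\ge0.
$$

If all $\beta_j$ vanish, then $\xi^k-h$ contradicts minimality for large $k$. Otherwise, drop the inequalities with $\beta_j>0$ and apply the induction hypothesis. Adding a fixed large multiple of $h$ to the resulting bounded sequence restores those inequalities. This again contradicts minimality, and proves the claim.

With $\pi\xi=(Px,v)$, the claim gives (10) with $\delta=0$ and a fixed $R$. Hence $\kappa=\infty$.

Finally, suppose that $x^k$ is an unbounded sequence of subproblem solutions. Pass to a subsequence on which each of $f(x^k),t_1(x^k),\dots,t_m(x^k)$ is bounded or tends to infinity. Lift $x^k$ to $\mathcal C$ with $v=f(x^k)$. Let $\pi$ record $D_jx$ for the bounded groups, and also $v$ if $f(x^k)$ is bounded. For large $k$, the claim gives a feasible point that increases none of these quantities and strictly decreases some $t_i$. This contradicts optimality. ∎

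### 4.2 Logistic regression

**Proposition 2.** Let $f(x)=\sum_{j=1}^N\log(1+e^{-\langle h_j,x\rangle})$ and let $X$ be a polyhedron. If some run is unbounded, then $\tau(t)=O(e^{-ct})$ for some $c>0$. In particular, every run with FRA or TAN is bounded.

*Proof.* Let $(Px,f(x))$ range over a bounded set, so that the numbers $\langle h_j,x\rangle$ are bounded below. For $s\ge1$, consider the system

$$
x'\in X,\qquad Px'=Px,\qquad\langle h_j,x'\rangle\ge\min\{\langle h_j,x\rangle,s\}\quad(j=1,\dots,N).
$$

It is solvable, its matrix is fixed, and its right-hand side is $O(s)$. Hoffman's bound [6] states that the distance to the solution set is at most a constant, depending only on the matrix, times the residual. Applied at the origin, it gives a solution with $\|x'\|=O(s)$. This solution satisfies $f(x')\le f(x)+Ne^{-s}$. Hence $\Delta_{P,M}(R)=O(e^{-cR})$, and Theorem 1 applies. ∎

Exponential tails can escape here. For $f(x)=\log(1+e^{-x})$ on $\mathbb R$, the $\ell_1$-algorithm with EXP gives $x^{k+1}=\log(1/w^k-1)=px^k+O(1)$ when $x^k$ is large. It diverges from large starting points if $p>1$.

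### 4.3 Conic data

Let $K$ be a product of half-lines, second-order cones and positive semidefinite cones. Its *depth* is obtained by counting $0$ for each half-line, $1$ for each second-order cone and $N-1$ for each semidefinite cone of order $N$. The following error bound is due to Sturm [13] in the semidefinite case. The form for products is in Lourenço [8].

**Proposition 3.** If $K$ has depth at most $d$ and $\mathcal M$ is a subspace, then there is $C$ such that

$$
\operatorname{dist}(\lambda,K\cap\mathcal M)\le C\operatorname{dist}(\lambda,\mathcal M)^{2^{-d}}\qquad\text{for all }\lambda\in K,\ \|\lambda\|\le1.
$$

We say that $(f,X)$ has *depth at most $d$* if it is represented by $\mathcal C=\{\xi:\mathcal A\xi\in K\}$, with $\mathcal A$ affine and $K$ of depth at most $d$. No constraint qualification is imposed.

**Theorem 3.** If $(f,X)$ has depth at most $d$, where $d\ge1$, then $\kappa(f,X)\ge\kappa_d:=1/(2^d-1)$.

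*Proof.* Take $\xi^0$ in the relative interior of $\mathcal C$. Let $F$ be the face of $K$ whose relative interior contains $s^0=\mathcal A\xi^0$. Then $\mathcal A(\mathcal C)\subset F$. The face $F$ is a cone of the same kind, has depth at most $d$, and is self-dual in its span. We work in this span.

Let $\pi\xi=(Px,v)$ and $U=(\operatorname{aff}\mathcal C-\xi^0)\cap\ker\pi$. Let $\mathcal L$ be the image of $U$ under the linear part of $\mathcal A$.

Consider $\xi\in\mathcal C$ with $\pi\xi$ in a given bounded set. By linear algebra, there is $\tilde\xi\in\xi+U$ with $\|\tilde\xi\|\le C$. The vector $s=\mathcal A\tilde\xi$ is bounded and lies in $F+\mathcal L$. It therefore has a nonnegative inner product with every element of $F\cap\mathcal L^\perp$.

Let $\rho\ge1$ and $\delta=C'\rho^{-\kappa_d}$, where $C'$ is a large constant. We claim that

$$
s+\delta s^0+h\in F\qquad\text{for some } h\in\mathcal L \text{ with } \|h\|\le\rho.
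$$

Otherwise, separation gives a unit vector $\lambda\in F$ with

$$
\langle\lambda,s\rangle+\delta\langle\lambda,s^0\rangle+\rho\eta<0,\qquad\eta:=\operatorname{dist}(\lambda,\mathcal L^\perp).
$$

Here $\langle\lambda,s^0\rangle\ge c$, because $s^0$ is interior to $F$. Proposition 3 gives $\langle\lambda,s\rangle\ge-C\eta^\alpha$ with $\alpha=2^{-d}$. Thus $c\delta+\rho\eta<C\eta^\alpha$. This forces $\eta^{1-\alpha}<C/\rho$, and then

$$
c\delta<C(C/\rho)^{\alpha/(1-\alpha)}.
$$

Since $\alpha/(1-\alpha)=\kappa_d$, this is false for large $C'$. The claim follows.

Choose a preimage $\hat h\in U$ of $h$ with $\|\hat h\|\le C\rho$, and set

$$
\xi'=\frac{\tilde\xi+\delta\xi^0+\hat h}{1+\delta}.
$$

Then $\xi'\in\mathcal C$, $\|\xi'\|\le C\rho$ and $\|\pi\xi'-\pi\xi\|\le C\delta$. Applying this to $\xi=(x,f(x),u)$ and using (10), we get $\Delta_{P,M}(R)=O(R^{-\kappa_d})$. ∎

## 5 Examples of Escape

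All examples in this section use the coordinate structure. None needs a specially tuned relaxation schedule.

### 5.1 Sharp thresholds and the speed of escape

**Corollary 1.** Fix $\phi$ and $a\in\{1,2\}$.

1. All runs on all semialgebraic problems are bounded if and only if there is no $\kappa>0$ with $\tau(t)=O(t^{-\kappa})$.
2. For $d\ge1$, all runs on all problems of depth at most $d$ are bounded if and only if $\tau(t)$ is not $O(t^{-\kappa_d})$.

When a condition fails, escape occurs with $f=0$, from an open set of starting points, for every schedule with $\bar\epsilon\le1$. In part 2, either $d$ second-order cones or one matrix inequality of order $d+1$ suffice.

*Proof.* Boundedness follows from Theorems 2 and 3. For the converses, let $\tau(t)=O(t^{-\kappa})$, where we may take $\kappa$ rational. For $A\ge1$, set

$$
X=\{(y,z):z>0,\ y\ge1+Az^{-\kappa}\}. \tag{11}
$$

With $f=0$, the subproblem solution lies on the boundary and satisfies

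$$
(z^{k+1})^{a+\kappa}=\kappa A\,(y^{k+1})^{a-1}\,w_1^k/w_2^k. \tag{12}
$$

If $y^k\le2$, then $z^k\ge1$ and $w_1^k\ge r'(2^a+1)$. By (3), $w_2^k\le C_0(z^k)^{-a-\kappa}$. For large $A$, (12) therefore gives $z^{k+1}\ge2z^k$, and hence $y^{k+1}\le2$. Every starting point with $y^0\le2$ escapes.

It remains to represent (11) when $\kappa=\kappa_d$. We use a variant of Khachiyan's repeated squaring construction; see [11]. Put $u=(y-1)/A$, $z_0=1$ and $z_d=z$. The $d$ second-order cone constraints

$$
u\ge0,\qquad z_j\ge0,\qquad uz_j\ge z_{j-1}^2\qquad(j=1,\dots,d)
$$

are solvable exactly when $u>0$ and $z\ge u^{-(2^d-1)}$. This is (11).

Alternatively, take the symmetric arrow matrix with diagonal $(u,z_1,\dots,z_d)$ and first row $(u,z_0,\dots,z_{d-1})$. It is positive semidefinite exactly when all $z_j>0$ and $u\ge\sum_jz_{j-1}^2/z_j$. For fixed $z_d=z$, this sum attains a positive minimum. The scaling $z_j\mapsto\lambda^{2^j-1}z_j$ shows that the minimum equals $cz^{-\kappa_d}$. Rescaling $u$ gives (11) again. ∎

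All the sets (11) have horizon cone $\mathbb R^2_+$. So does the orthant, on which no run with $f=0$ escapes. Horizon cones therefore cannot decide boundedness.

**Remark 1 (speed of escape).** For semialgebraic data, (4) bounds the growth of the smallest escaping group:

$$
\mu_{k+1}^{a+\kappa}\le\frac{C}{r'(\mu_k^a+\bar\epsilon)}.
$$

By (12), EXP, FRA and TAN attain this order on the set (11) with $\kappa=\kappa_d$. For FRA and TAN,

$$
z^{k+1}\asymp(z^k)^{(a+1)/(a+\kappa)}.
$$

The growth is doubly exponential when $d\ge2$, and it is faster for the $\ell_1$-algorithm. For EXP we get $\log z^{k+1}\sim pz^k/(a+\kappa)$, so the iterates grow like a tower of exponentials.

### 5.2 Escape without an asymptote

The next example shows why the definition of $\Delta_{P,M}$ must be uniform in $y$. Let $a=1$, $\phi(t)=1-e^{-t}$, and

$$
X=\{(1+s,v,z):\ s\ge0,\ s^4\le v\le1,\ z\ge0,\ vz\ge s^2\},\qquad f=\tfrac12s^2-s/e.
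$$

The horizon cone of $X$ is the $z$-ray, and the projection of $X$ along this ray is compact. Hence every linear image of $X$ is closed, and every infimum $V_\infty(y)$ is attained. Problem (1) also has a minimizer. Indeed, a sequence with $z\to\infty$ is strictly beaten in the limit by a feasible point over a cluster point of $(s,v)$.

Nevertheless, the iterates escape. Let $\delta>0$ be small, let $\bar\epsilon\le\delta/3$, and suppose that $x^k=(1+s_k,s_k^4,s_k^{-2})$ with $0<s_k\le\delta$. Up to a constant, the subproblem objective is $\frac12s^2-\beta s+w_2v+w_3z$, where

$$
\frac{s_k}3\le\beta=\frac{1-e^{-s_k-\epsilon_1^k}}{e}\le\frac{s_k+\epsilon_1^k}{e},\qquad
\tfrac12\le w_2\le1,\qquad w_3\le e^{-1/(9\beta^2)}.
$$

For $s\in[\beta/2,2\beta]$ we have $w_2s^6>w_3$, so the optimal choice of $(v,z)$ is $(s^4,s^{-2})$. The reduced objective is strictly convex in $s$. On this interval its derivative is

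$$
s-\beta+4w_2s^3-2w_3s^{-3},
$$

which changes sign. Thus $x^{k+1}$ has the same form as $x^k$, with

$$
0<s_{k+1}\le\tfrac2e(s_k+\epsilon_1^k)\le\delta.
$$

For every such schedule tending to zero, $s_k\to0$ and $\|x^k\|\to\infty$.

### 5.3 A prescribed structure

**Theorem 4.** Consider the $\ell_1$-algorithm with EXP, $f=0$ and the coordinate structure. It is NP-hard to decide whether some run is unbounded, even when $X$ is given by one second-order cone constraint.

*Proof.* Given positive rationals $\alpha_i$ with $\sum_i\alpha_i>1$, let

$$
X=\Big\{x:\ \Big(1+\sum_i\alpha_ix_i^2\Big)^{1/2}\le\sum_i\alpha_ix_i\Big\}.
$$

Write $\alpha(I)=\sum_{i\in I}\alpha_i$. We show that an unbounded run exists exactly when $\alpha(I)=1$ for some $I$. This is the NP-complete subset sum problem.

Suppose that a run is unbounded. Along a subsequence, $|x_i^k|\to\infty$ for $i$ in a nonempty set $I$, and the other coordinates are bounded. The constraint and the Cauchy–Schwarz inequality give $\alpha(I)\ge1$. If $\alpha(I)>1$, replacing all coordinates in $I$ by one fixed large number preserves feasibility. For large $k$ it also lowers $G_{k-1}$, a contradiction. Hence $\alpha(I)=1$.

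Conversely, let $\alpha(I)=1$ and choose $j\notin I$. Let $\hat x(t)$ have entries $t$ on $I$, entry $1/(\alpha_jt)$ at $j$, and zeros elsewhere. It is feasible for large $t$. Suppose that $\mu_k=\min_{i\in I}|x_i^k|$ is large and that $|x_l^k|\le1$ for $l\notin I$. Comparison with $\hat x(t)$ at $t=\phi'(\mu_k)^{-1/2}$ gives $G_k(x^{k+1})=O(1/t)$. The weights outside $I$ are bounded below, so $x_l^{k+1}=O(1/t)$ for $l\notin I$.

Put $s=\sum_{i\in I}\alpha_ix_i^{k+1}$ and $\delta=\sum_{l\notin I}\alpha_lx_l^{k+1}=O(1/t)$. Feasibility gives $s+\delta\ge1$ and

$$
1+\sum_{i\in I}\alpha_i(x_i^{k+1}-s)^2\le2s\delta+\delta^2.
$$

It follows that $s\ge ct$ and that $x_i^{k+1}=s+O(\sqrt s)$ for $i\in I$. Therefore $\mu_{k+1}\ge ce^{p\mu_k/2}\ge2\mu_k$. By induction, the run started at $\hat x(t)$ with large $t$ is unbounded. ∎

## 6 Conclusions

For semialgebraic data, one exponent decides whether a bounded penalty can let the AIR iterates escape. The criterion is necessary and sufficient, and it requires neither a bounded level set nor a small starting point. It also guides the choice of penalty. EXP, FRA and TAN can all escape under a single second-order cone constraint, whereas a penalty that saturates more slowly than every power never escapes on semialgebraic data. Two questions remain.

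- Apart from Proposition 1, our boundedness results assume bounded weights. The weights of the $\ell_2$-algorithm can blow up when a group and its relaxation parameter both tend to zero. We do not know whether the threshold is the same in that case.
- Lemma 2 uses the exact minimization in (2). It would be useful to know whether proximal and linearized reweighted methods obey the same criterion.
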